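# A Short Analysis of Zeroth-order Gradient and Quasi-Newton Methods for Nonsmooth Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marrinan, Shanbhag, and Yousefian analyzed two zeroth-order schemes for minimizing a Lipschitz, expectation-valued function over a closed convex set. We give short proofs of their guarantees. (I) Their main theorem bounds the rate and complexity of the projected gradient scheme VRG-ZO. We derive it from one integral along a random great circle and two uses of the projection inequality. The argument treats constant and diminishing stepsizes together and improves the constants. It needs no concentration or Poincaré inequality and no auxiliary lemma on residual mappings. Almost sure convergence follows from the same estimate. (II) Their companion theorem, on the quasi-Newton scheme VRSQN-ZO, needs two corrections, as one-dimensional examples show. We prove a corrected version, whose complexity bounds are no larger than the announced ones.

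## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\ f(x)\triangleq\mathbb E[\tilde f(x,\xi)],\tag{1.1}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $\tilde f(\cdot,\xi)$ is Lipschitz with root-mean-square constant $L_0$. Neither smoothness nor convexity is assumed, and only sampled function values are available.

The scheme VRG-ZO of Marrinan, Shanbhag, and Yousefian [13] takes mini-batch projected gradient steps on $f_\eta$, the average of $f$ over balls of radius $\eta$. Their main result [13, Thm. 3.7] bounds the stationarity residual at a random iterate. It gives accuracy $\epsilon$ after $\mathcal O(n^{1/2}(L_0\eta^{-1}+L_0^2)\epsilon^{-2})$ projections and $\mathcal O(n^{3/2}(L_0^3\eta^{-2}+L_0^5)\epsilon^{-4})$ evaluations. We first review the work on which that result and our proof rest.

*(a) Nonsmooth nonconvex stochastic optimization.* VRG-ZO originates in [18]. Unconstrained problems are treated in [9, 11], and constrained ones in [12]. Buzaglo and Kornowski [3] recently reached $\tilde{\mathcal O}(n\eta^{-1}\epsilon^{-3})$ evaluations under constraints with a different algorithm. Our subject is the analysis of the schemes in [13].

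*(b) Spherical smoothing.* The formula for $\nabla f_\eta$ as a spherical average is classical [6]. So is the $\mathcal O(\sqrt nL_0/\eta)$ Lipschitz constant of this gradient [5, 20], and the Cauchy–Schwarz step we use for it appears, for example, in [4, Lemma B.1].

The harder fact is that the second moment of the two-point estimator is linear in $n$. Shamir [17] deduced this from concentration of measure, and [3, 11, 13] rely on that argument. Akhavan et al. [1] use the spherical Poincaré inequality instead, which gives the constant $2$ where we obtain $5$. Both routes import a theorem that carries the dimension dependence. We prove the bound directly by the rotation method of Maurey and Pisier [15], which Bobkov and Volzone [2] have extended beyond Gaussian measures. The method is particularly short here because the two query points are antipodal.

*(c) Projected stochastic gradient methods.* Following Ghadimi, Lan, and Zhang [7], the proof in [13] bounds a noisy residual and then passes to the exact one. A further lemma changes the stepsize at which the residual is measured. Reddi et al. [16] and Li and Li [10] compare the noisy step with the exact step of the same stepsize. We compare it with a point on the segment leading to the exact step of the *initial* stepsize, which removes both conversions. Comparison along a segment is a familiar device in convex optimization [14].

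*(d) Stochastic quasi-Newton methods.* The damped L-BFGS update in [13] is adapted from Wang, Ma, Goldfarb, and Liu [19]. We keep their strategy of proving eigenvalue bounds and then applying the descent lemma.

**Table 1.** Ingredients of the analysis of VRG-ZO.

| Step | In [13] | Shortest earlier route known to us | Here |
|---|---|---|---|
| Second moment | Lévy concentration | Poincaré inequality [1] | One line integral |
| Smoothness | Quoted estimate, Wallis integrals | Cauchy–Schwarz [4] | Cauchy–Schwarz |
| Descent | Noisy residual, two quoted lemmas | Exact-step comparison [10, 16], then monotonicity in the stepsize | Two projection inequalities |

*Motivation.* The theorem involves only second moments and a single residual mapping. Its proof should not need tail bounds or a family of residuals.

> **Goal.** A self-contained proof of [13, Thm. 3.7], with its explicit constants, from calculus and the projection inequality.

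*Outline and contributions.* Section 2 treats smoothing, sections 3 and 4 treat the two schemes, and section 5 concludes.

(A) VRG-ZO. The proof of the main theorem consists of Lemma 2.1, Lemma 3.2, and the summation in Theorem 3.4. Proposition 3.3 adds almost sure convergence.

(B) VRSQN-ZO. The companion result [13, Thm. 4.11] is false as printed (Remark 4.3). Theorem 4.2 proves its error bound under a lower bound on the damping parameter, and its complexity bounds with a corrected stepsize.

**Notation.** Norms are Euclidean. The vectors $u$ and $v$ are uniform on the unit sphere $\mathbb S$ and the unit ball $\mathbb B$, respectively. By symmetry, $\mathbb E\langle z,u\rangle^2=\|z\|^2/n$. We write $f^*\triangleq\inf_{\mathcal X}f$. The projection $\Pi$ onto $\mathcal X$ satisfies

$$\langle z-\Pi[z],\,y-\Pi[z]\rangle\le0\qquad(z\in\mathbb R^n,\ y\in\mathcal X).\tag{1.2}$$

Consequently $\Pi$ and $I-\Pi$ are monotone and nonexpansive. If $\nabla F$ is $L$-Lipschitz, then

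$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{1.3}$$

## 2. Smoothing and stationarity

For $\varphi:\mathbb R^n\to\mathbb R$ and $\eta>0$, let $\varphi_\eta(x)\triangleq\mathbb E[\varphi(x+\eta v)]$.

**Lemma 2.1 (Spherical smoothing).** Let $\varphi$ be $L$-Lipschitz, and let $g(x,u)\triangleq\frac n{2\eta}\big(\varphi(x+\eta u)-\varphi(x-\eta u)\big)u$.

(i) $|\varphi_\eta-\varphi|\le L\eta$, and $\nabla\varphi_\eta(x)=\frac n\eta\mathbb E[\varphi(x+\eta u)u]=\mathbb E[g(x,u)]$.

(ii) $\nabla\varphi_\eta$ is $(\sqrt nL/\eta)$-Lipschitz.

(iii) $\mathbb E\|g(x,u)\|^2\le5nL^2$.

*Proof.* By mollification, $\varphi$ is a uniform limit of smooth $L$-Lipschitz functions. Along such a sequence, $\varphi_\eta$, $g$, and the expectations in (i) converge uniformly. We may therefore assume that $\varphi$ is smooth.

(i) The first claim is immediate. The gradient formula is the divergence theorem applied to $\mathbb E[\nabla\varphi(x+\eta v)]$, since the area of $\mathbb S$ is $n$ times the volume of $\mathbb B$. Its second form follows from the symmetry $u\mapsto-u$.

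(ii) For a unit vector $z$, part (i) and Cauchy–Schwarz give

$$\langle\nabla\varphi_\eta(x)-\nabla\varphi_\eta(y),z\rangle\le\tfrac{nL}\eta\|x-y\|\,\mathbb E|\langle u,z\rangle|\le\tfrac{\sqrt nL}\eta\|x-y\|.$$

(iii) If $n=1$, then $|g|\le L$. For $n\ge2$, let $u,w$ be the first two columns of a uniformly random orthogonal matrix. The path $u_t\triangleq u\cos t+w\sin t$, $0\le t\le\pi$, joins $u$ to $-u$. Rotating the first two columns preserves the law of the matrix, so $(u_t,\dot u_t)$ has the law of $(u,w)$. Given $u$, the vector $w$ is uniform on the unit sphere of $u^\perp$. Hence, by Cauchy–Schwarz,

$$\mathbb E\big(\varphi(x-\eta u)-\varphi(x+\eta u)\big)^2
=\eta^2\,\mathbb E\Big(\int_0^\pi\langle\nabla\varphi(x+\eta u_t),\dot u_t\rangle\,dt\Big)^2
\le\pi^2\eta^2\,\mathbb E\langle\nabla\varphi(x+\eta u),w\rangle^2\le\frac{\pi^2\eta^2L^2}{n-1}.$$

Thus $\mathbb E\|g\|^2\le\frac{\pi^2n^2}{4(n-1)}L^2\le\frac{\pi^2}2nL^2\le5nL^2$. ∎

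**Definition 2.2 (Residual).** For an initial stepsize $\gamma_0>0$, let

$$G(x)\triangleq\tfrac1{\gamma_0}\big(x-\Pi[x-\gamma_0\nabla f_\eta(x)]\big).$$

This is the mapping $G_{\eta,1/\gamma_0}$ of [13].

Let $\partial_\eta f(x)$ be the closed convex hull of the Clarke subgradients of $f$ at points within distance $\eta$ of $x$ [8]. A point $x\in\mathcal X$ is *$\eta$-Clarke stationary* if $0\in\partial_\eta f(x)+\mathcal N_{\mathcal X}(x)$, where $\mathcal N_{\mathcal X}$ is the normal cone. Every zero of $G$ has this property. Indeed, (1.2) then gives $-\nabla f_\eta(x)\in\mathcal N_{\mathcal X}(x)$, while Rademacher's theorem and dominated convergence give $\nabla f_\eta(x)=\mathbb E[\nabla f(x+\eta v)]\in\partial_\eta f(x)$.

## 3. The randomized zeroth-order gradient method

### 3.1. Preliminaries

We use the hypotheses of [13], where the conditions $f^*>-\infty$ and $\eta\le\eta_0$ are implicit.

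**Assumption 3.1 (Problem and samples).**

(i) $\mathcal X$ is nonempty, closed, and convex, and $f^*>-\infty$.

(ii) Almost surely, $\tilde f(\cdot,\xi)$ is $\tilde L(\xi)$-Lipschitz on $\mathcal X+\eta_0\mathbb B$. Moreover, $L_0^2\triangleq\mathbb E[\tilde L(\xi)^2]<\infty$ and $0<\eta\le\eta_0$.

(iii) The copies $u_{j,k}$ of $u$ and $\xi_{j,k}$ of $\xi$ are mutually independent.

We may take $\tilde f(\cdot,\xi)$ to be $\tilde L(\xi)$-Lipschitz on all of $\mathbb R^n$, by composing it with the projection onto $\mathcal X+\eta_0\mathbb B$. This changes no value used below.

Given $x_0\in\mathcal X$, stepsizes $\gamma_k$, and batch sizes $N_k$, VRG-ZO sets $x_{k+1}=\Pi[x_k-\gamma_kg_k(x_k)]$, where

$$g_k(x)\triangleq\frac n{2\eta N_k}\sum_{j=1}^{N_k}\big(\tilde f(x+\eta u_{j,k},\xi_{j,k})-\tilde f(x-\eta u_{j,k},\xi_{j,k})\big)u_{j,k}.\tag{3.1}$$

Let $\mathcal F_k$ be generated by the samples drawn before step $k$, and let $e_k\triangleq g_k(x_k)-\nabla f_\eta(x_k)$. Apply Lemma 2.1(i) to $f$ and Lemma 2.1(iii) to each $\tilde f(\cdot,\xi)$. Since the summands in (3.1) are independent,

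$$\mathbb E[e_k\mid\mathcal F_k]=0,\qquad\mathbb E[\|e_k\|^2\mid\mathcal F_k]\le5nL_0^2/N_k.\tag{3.2}$$

### 3.2. Convergence and rate analysis

Throughout this subsection, Assumption 3.1 holds, and

$$0<\gamma_k\le\gamma_0,\qquad\theta\triangleq\sqrt nL_0\gamma_0/\eta\le1.$$

**Lemma 3.2 (One-step descent).** For every $k\ge0$,

$$\frac{3-\theta}4\,\gamma_k\,\mathbb E\|G(x_k)\|^2\le\mathbb E[f_\eta(x_k)-f_\eta(x_{k+1})]+\frac{5nL_0^2}2\,\frac{\gamma_k}{N_k}.\tag{3.3}$$

*Proof.* Drop the index $k$, and write $x^+=x_{k+1}$, $d=\nabla f_\eta(x)$, $G=G(x)$, and $P=(x-x^+)/\gamma$. The point $x-\gamma G$ is feasible, because it lies between $x$ and $\Pi[x-\gamma_0d]$.

Apply (1.2) with $(z,y)=(x-\gamma_0d,\ x)$ and with $(z,y)=(x-\gamma(d+e),\ x-\gamma G)$. This gives

$$\langle G-d,G\rangle\le0,\qquad\langle P-d-e,P-G\rangle\le0.$$

The sum of these inequalities reads $\langle d,P\rangle\ge\|P\|^2-\langle P,G+e\rangle+\langle G,G+e\rangle$. By (1.3) and Lemma 2.1(ii),

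$$\frac{f_\eta(x)-f_\eta(x^+)}\gamma\ge\Big(1-\frac\theta2\Big)\|P\|^2-\langle P,G+e\rangle+\langle G,G+e\rangle.\tag{3.4}$$

Minimize over $P$, and use $\frac1{4-2\theta}\le\frac{1+\theta}4$, which holds for $0\le\theta\le1$. The right side of (3.4) is then at least

$$\langle G,G+e\rangle-\tfrac{1+\theta}4\|G+e\|^2.$$

Since $\mathbb E\langle G,e\rangle=0$, this has expectation $\frac{3-\theta}4\mathbb E\|G\|^2-\frac{1+\theta}4\mathbb E\|e\|^2$. Now apply (3.2). ∎

The next result contains both parts of [13, Prop. 3.6]. It is not needed for the rate.

**Proposition 3.3 (Almost sure convergence of VRG-ZO).** Suppose $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k/N_k<\infty$. Then, almost surely, $G(x_k)\to0$ and every limit point of $\{x_k\}$ is $\eta$-Clarke stationary.

*Proof.* Write $G_k=G(x_k)$ and $P_k=(x_k-x_{k+1})/\gamma_k$. Inserting $\langle P,G+e\rangle\le\frac14\|P\|^2+\|G+e\|^2$ into (3.4) gives

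$$\tfrac14\gamma_k\mathbb E\|P_k\|^2\le\mathbb E[f_\eta(x_k)-f_\eta(x_{k+1})]+5nL_0^2\gamma_k/N_k.$$

Sum this inequality and (3.3) over $k$. The series $\sum_k\gamma_k(\|G_k\|^2+\|P_k\|^2)$ has finite expectation, so it converges almost surely.

The mapping $G$ is Lipschitz, with constant $C$ say. Hence

$$\big|\|G_{k+1}\|^2-\|G_k\|^2\big|\le2C\gamma_k\|G_k\|\|P_k\|+C^2\gamma_k^2\|P_k\|^2,$$

and the right side is almost surely summable. Thus $\|G_k\|^2$ converges, and its limit is zero because $\sum_k\gamma_k=\infty$. By continuity, every limit point is a zero of $G$. ∎

Fix $\lambda\in(0,1)$, and let $\ell\triangleq\lceil\lambda K\rceil$. After $K$ steps the scheme returns $x_R$, with $R$ independent of the samples. The analysis in [13] takes $\mathbb P[R=k]\propto\gamma_k$ on $\{\ell,\dots,K-1\}$, while its algorithm takes $R$ uniform on $\{\ell,\dots,K\}$. We allow either rule.

**Theorem 3.4 (Rate and complexity of VRG-ZO).** Let $a>0$, $\alpha\in\{0,\frac12\}$, and

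$$\gamma_k=\gamma_0(k+1)^{-\alpha},\qquad N_k=\big\lceil a\sqrt nL_0(k+1)^{1-\alpha}\big\rceil.$$

**(i) [Error bound]** For $K>2/(1-\lambda)$,

$$\mathbb E\|G(x_R)\|^2\le\frac{\mathbb E[f(x_\ell)]-f^*+2L_0\eta+\frac52\sqrt nL_0(\frac12-\ln\lambda)a^{-1}\gamma_0}{(1-\frac\theta3)\frac{\gamma_0}2(1-\lambda)K^{1-\alpha}}.\tag{3.5}$$

**(ii) [Complexity]** Let $\gamma_0=\eta/(2\sqrt nL_0)$. For small $\epsilon$, the accuracy $\mathbb E\|G(x_R)\|\le\epsilon$ is reached at the following cost.

| Stepsize | Projections | Function evaluations |
|---|---|---|
| Constant ($\alpha=0$) | $\mathcal O(n^{1/2}(L_0\eta^{-1}+L_0^2)\epsilon^{-2})$ | $\mathcal O(n^{3/2}(L_0^3\eta^{-2}+L_0^5)\epsilon^{-4})$ |
| Diminishing ($\alpha=\frac12$) | $\mathcal O(n(L_0^2\eta^{-2}+L_0^4)\epsilon^{-4})$ | $\mathcal O(n^2(L_0^4\eta^{-3}+L_0^7)\epsilon^{-6})$ |

As in [13], the notation $\mathcal O$ treats $a$, $\lambda$, $\eta_0$, and the gap $\mathbb E[f(x_\ell)]-f^*$ as constants.

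*Proof.* (i) Let $m\triangleq K-\ell=\lfloor(1-\lambda)K\rfloor$. Since $m\ge2$, we have $m\ge\frac23(m+1)\ge\frac23(1-\lambda)K$. Under either output rule,

$$\mathbb P[R=k]\le\frac{\gamma_k}{m\gamma_{K-1}}\le\frac{\gamma_k}{\frac23(1-\lambda)\gamma_0K^{1-\alpha}}\qquad(\ell\le k\le K).$$

For the weighted rule this holds because $\gamma_k$ is nonincreasing. For the uniform rule it holds because $\gamma_k/\gamma_{K-1}\ge\frac K{K+1}\ge\frac m{m+1}$.

Sum (3.3) over $\ell\le k\le K$, where $x_{K+1}$ is used only in the analysis. Since $|f_\eta-f|\le L_0\eta$,

$$\frac{3-\theta}4\sum_{k=\ell}^K\gamma_k\mathbb E\|G(x_k)\|^2\le\mathbb E[f(x_\ell)]-f^*+2L_0\eta+\frac{5\sqrt nL_0\gamma_0}{2a}\sum_{k=\ell}^K\frac1{k+1}.$$

The last sum is at most $\ln\frac K\ell+\frac1{K+1}\le\frac12-\ln\lambda$. The two displays give (3.5).

(ii) Put $M\triangleq\sqrt n(L_0\eta^{-1}+L_0^2)$. With $\theta=\frac12$ and $\eta\le\eta_0$, the right side of (3.5) is $\mathcal O(MK^{\alpha-1})$. By Jensen's inequality, $K=\mathcal O((M\epsilon^{-2})^{1/(1-\alpha)})$ steps suffice. They use at most

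$$2KN_{K-1}=\mathcal O\big(\sqrt nL_0(M\epsilon^{-2})^{(2-\alpha)/(1-\alpha)}\big)$$

evaluations. Substituting $\alpha=0$ and $\alpha=\frac12$ gives the table. ∎

**Remark 3.5 (Comparison with [13, Thm. 3.7]).** (i) The two error bounds of [13] have the numerator of (3.5), with $16\sqrt{2\pi}$ in place of $\frac52$. Their denominators are

$$(1-\theta)\tfrac{\gamma_0}4(1-\lambda)K\qquad\text{and}\qquad(1-\theta)\tfrac{\gamma_0}2(1-\sqrt\lambda)\sqrt K,$$

for $\theta<1$. Each is smaller than ours, so (3.5) implies both bounds. The four complexity bounds are those of [13].

(ii) The gap absorbed into $\mathcal O$ is bounded uniformly in $K$ whenever $f$ is bounded on $\mathcal X$. In general, summing (3.3) over $k<\ell$ with $\theta=\frac12$ gives

$$\mathbb E[f(x_\ell)]\le f(x_0)+2L_0\eta+\tfrac{5\eta}{4a}(1+\ln K).$$

Stating the complexities in terms of the initial gap therefore costs at most logarithmic factors.

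## 4. The smoothed quasi-Newton framework

### 4.1. Formulation and algorithm

In this section we strengthen Assumption 3.1 as in [13]: almost surely, $\tilde f(\cdot,\xi)$ is $L_0$-Lipschitz on $\mathbb R^n$. Define

$$h_\eta(x)\triangleq f_\eta(x)+\tfrac1{2\eta}\|x-\Pi[x]\|^2,\qquad\bar g_k(x)\triangleq g_k(x)+\tfrac1\eta(x-\Pi[x]).$$

The function $h_\eta$ is bounded below, and its gradient is Lipschitz with constant $L_h\triangleq(\sqrt nL_0+1)/\eta$. Moreover, $\bar g_k(x_k)=\nabla h_\eta(x_k)+e_k$, where $e_k$ satisfies (3.2).

VRSQN-ZO has a memory $p\ge1$ and a damping parameter $\delta>0$. It sets $x_{k+1}=x_k-\gamma_kH_k\bar g_k(x_k)$ and then computes

$$s_k=x_{k+1}-x_k,\qquad y_k=\bar g_k(x_{k+1})-\bar g_k(x_k),\qquad\nu_{k+1}=\max\Big\{\frac{\|y_k\|^2}{\langle s_k,y_k\rangle+\delta\|s_k\|^2},\,\delta\Big\}.$$

The damped difference is $\bar y_k=\Phi_ky_k+(1-\Phi_k)\nu_{k+1}s_k$. As in [19], $\Phi_k$ is the largest number in $[0,1]$ for which $\langle s_k,\bar y_k\rangle\ge\frac14\nu_{k+1}\|s_k\|^2$.

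The matrix $H_k$ is obtained from $\nu_k^{-1}I$ by applying the update

$$H^+=V^\top HV+\rho ss^\top,\qquad\rho=1/\langle s,\bar y\rangle,\quad V=I-\rho\bar ys^\top,\tag{4.1}$$

for each of the last $\min\{k,p\}$ pairs $(s,\bar y)$, oldest first. In particular, $H_k$ is $\mathcal F_k$-measurable. Several start-up conventions appear in [13], and we fix $\nu_0=\delta$. If $s_k=0$, we skip that pair and set $\nu_{k+1}=\delta$.

### 4.2. Convergence analysis

**Proposition 4.1 (Eigenvalue bounds).** Suppose $\delta\ge2nL_0/\eta$, and let $\Lambda\triangleq\delta+4/(\eta^2\delta)$. Then $\underline\lambda I\preceq H_k\preceq\overline\lambda I$ for all $k$, with

$$\underline\lambda=\frac1{(5p+1)\Lambda},\qquad\overline\lambda=\frac{34^p}\delta.\tag{4.2}$$

If also $\delta\eta^2\le4$, the same holds with the constants of [13], namely

$$\underline\lambda=\frac\delta{32(2+\delta)(p+1)L_h^2},\qquad\overline\lambda=(4p+1)\Big(1+\frac{16L_h\sqrt{2+\delta}}\delta\Big)^{2p}.\tag{4.3}$$

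*Proof.* Write $s,y,\bar y,\nu$ for $s_j,y_j,\bar y_j,\nu_{j+1}$. The map $g_j$ is Lipschitz with constant $nL_0/\eta\le\delta/2$, and $I-\Pi$ is monotone and nonexpansive. Hence

$$\langle s,y\rangle+\delta\|s\|^2\ge\tfrac\delta2\|s\|^2,\qquad\|y\|^2\le\big(\tfrac\delta2+\tfrac1\eta\big)^2\|s\|^2\le\tfrac{\delta\Lambda}2\|s\|^2,$$

so $\delta\le\nu\le\Lambda$.

The convex set $\{z:\|z\|^2\le\nu\langle s,z\rangle+\nu^2\|s\|^2\}$ contains $\nu s$, and it contains $y$ by the definition of $\nu$. It therefore contains $\bar y$. Together with the damping condition, this yields

$$\rho\|s\|^2\le4/\nu,\qquad\rho\|\bar y\|^2\le5\nu,\qquad\|V\|^2\le(1+\sqrt{20})^2<30.$$

Suppose $\mu^{-1}I\preceq H\preceq\beta I$, with $\mu>0$ and $\beta\ge1/\delta$. By (4.1), $H^+\preceq(30\beta+4/\delta)I\preceq34\beta I$. For the lower bound, write any vector as $z=Vz+\rho\langle s,z\rangle\bar y$. Cauchy–Schwarz gives

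$$\|z\|^2\le\big(\mu+\rho\|\bar y\|^2\big)\big(\mu^{-1}\|Vz\|^2+\rho\langle s,z\rangle^2\big)\le(\mu+5\Lambda)\langle z,H^+z\rangle.$$

Starting from $\mu=\Lambda$ and $\beta=1/\delta$, at most $p$ updates give (4.2).

If $\delta\eta^2\le4$, then $\delta\le4\eta^{-2}\le4L_h^2$. Hence $\Lambda\le4L_h^2(1+\delta)/\delta$, and $\underline\lambda$ in (4.3) is smaller than in (4.2). Also, $\overline\lambda$ in (4.3) is at least $(64(1+2/\delta))^p\ge34^p/\delta$. ∎

**Theorem 4.2 (Rate and complexity of VRSQN-ZO).** Let $\delta\ge2nL_0/\eta$, and let $(\underline\lambda,\overline\lambda)$ be a pair supplied by Proposition 4.1. Suppose $\gamma_k\le\underline\lambda/(L_h\overline\lambda^2)$. Draw $R$ independently, with $\mathbb P[R=k]\propto\gamma_k$ on $\{0,\dots,K-1\}$. Put $\Delta\triangleq h_\eta(x_0)-\inf h_\eta$ and $A\triangleq\sqrt nL_0$.

**(i) [Error bound]** For $K\ge1$,

$$\mathbb E\|\nabla h_\eta(x_R)\|^2\le\frac{2\Delta+5A^2L_h\overline\lambda^2\sum_{k<K}\gamma_k^2/N_k}{\underline\lambda\sum_{k<K}\gamma_k}.\tag{4.4}$$

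For the remaining parts, use (4.2) with $\delta=A^2/\eta^2$, and suppose $A\ge1$ and $\eta\le\min\{1,L_0/2\}$. The target is $\mathbb E\|\nabla h_\eta(x_R)\|\le\epsilon\le1$. Implied constants depend only on $p$, $b$, and $\Delta$.

**(ii) [Increasing batches]** Let $\gamma_k=\underline\lambda/(L_h\overline\lambda^2)$ and $N_k=\lceil nL_0\eta^3(k+1)^{1+b}\rceil$, with $b>0$. Then $\mathcal O(nL_0^2\eta^{-3}\epsilon^{-2})$ iterations and $\mathcal O(n^{3+b}L_0^{5+2b}\eta^{-3-b}\epsilon^{-4-2b})$ evaluations suffice.

**(iii) [Single samples]** Let $N_k=1$ and $\gamma_k=(4\pi^{1/4}A\overline\lambda\sqrt{L_hK})^{-1}$. Then $\mathcal O(n^{3/2}L_0^3\eta^{-1}\epsilon^{-4})$ iterations and evaluations suffice.

*Proof.* (i) Let $d_k=\nabla h_\eta(x_k)$. By (1.3), (3.2), and Proposition 4.1,

$$\mathbb E[h_\eta(x_{k+1})\mid\mathcal F_k]\le h_\eta(x_k)-\gamma_k\underline\lambda\|d_k\|^2+\tfrac12L_h\gamma_k^2\overline\lambda^2\big(\|d_k\|^2+5A^2/N_k\big).$$

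Use $L_h\gamma_k\overline\lambda^2\le\underline\lambda$, take expectations, and sum over $k<K$.

(ii) The hypotheses give $\Lambda\le2\delta$ and $L_h\le2A/\eta$. In particular, $\kappa\triangleq\overline\lambda/\underline\lambda\le2(5p+1)34^p$. Let $c=nL_0\eta^3$ and $T=c^{-1/(1+b)}$, so that $T\le\eta^{-3}$. Then

$$\sum_k\frac1{N_k}\le\int_0^\infty\min\{1,c^{-1}t^{-1-b}\}\,dt=(1+b^{-1})T.$$

Thus (4.4) is at most $\big(2\Delta L_h\kappa^2+5(1+b^{-1})A^2T\big)/K$, and $K=\mathcal O((A/\eta+A^2T)\epsilon^{-2})$ suffices. This gives the iteration count.

The number of evaluations is at most $4(K+cK^{2+b})$. Since $cT^{2+b}=T$,

$$cK^{2+b}=\mathcal O\big((nL_0A^{2+b}\eta^{1-b}+A^{4+2b}T)\epsilon^{-4-2b}\big)=\mathcal O\big(nL_0A^{4+2b}\eta^{-3-b}\epsilon^{-4-2b}\big).$$

The last bound also dominates $K$.

(iii) The stepsize is admissible once $K\ge\kappa^2L_h/(16\sqrt\pi A^2)$. Then (4.4) is at most $4\pi^{1/4}(2\Delta+1)\kappa A\sqrt{L_h/K}$, so $K=\mathcal O(A^3\eta^{-1}\epsilon^{-4})$ suffices. ∎

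With the pair (4.3), inequality (4.4) is the error bound of [13, Thm. 4.11], with $5$ in place of $8\sqrt{2\pi}$. Since $A\ge1\ge\eta$, our three complexity bounds are at most the corresponding bounds announced there:

$$\mathcal O(n^2L_0^4\eta^{-4}\epsilon^{-2}),\qquad\mathcal O(n^{5+4b}L_0^{9+8b}\eta^{-5-2b}\epsilon^{-4-2b}),\qquad\mathcal O(n^3L_0^5\eta^{-7}\epsilon^{-4}).$$

Taking $b=\frac12$ also yields the bound $\mathcal O(n^5L_0^9\eta^{-5}\epsilon^{-5})$ in the abstract of [13]. The normalization $A\ge1$ reflects the estimate $L_h=\mathcal O(A/\eta)$ used there.

**Remark 4.3 (Both corrections are needed).** Take $n=p=L_0=1$, $\mathcal X=\mathbb R$, $\tilde f=f$, and $\delta=\eta^{-2}$. Let $\gamma_k=\underline\lambda/(L_h\overline\lambda^2)$, with the constants (4.3). These choices satisfy the hypotheses of [13, Thm. 4.11]. Here $\bar g_k=h_\eta'$ exactly, and $H_k=s_{k-1}/\bar y_{k-1}$ for $k\ge1$.

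(i) *The error bound fails without a lower bound on $\delta$.* Let $\eta=2$, $x_0=1$, $N_k=(k+1)^2$, and $f(x)=-\frac q2\min\{x^2,16\}$, with $\frac18<q<\frac14$. The stepsize is independent of $q$ and less than $1/500$, so $1<x_1<1.01$.

On $[1,2]$ we have $h_\eta'(x)=-qx$. While the iterates stay in this interval, $y=-qs$, and so $H_k=4/\nu_k=(1-4q)/q^2$ for $k\ge1$. Given $K$, we can therefore take $q$ so close to $\frac14$ that $x_0,\dots,x_K\in[1,2]$. Then $\mathbb E|h_\eta'(x_R)|^2\ge\frac1{64}$. Since $\Delta\le2$, however, the claimed bound is $\mathcal O(1/K)$ uniformly in $q$.

(ii) *The iteration count fails for the stepsize built from (4.3).* Let $f(x)=|x|$, $x_0=2$, and $\eta\le\frac12$. Then $\gamma_k\le1/(64L_h^3)=\eta^3/512$. While the iterates are at least $1$, we have $h_\eta'=1$, $y=0$, and $H_k\le4\eta^2$. Each step thus has length at most $\eta^5/128$. Accuracy $\epsilon=\frac12$ requires at least $128\eta^{-5}$ iterations, against the announced $\mathcal O(\eta^{-4})$. The factor $1/\delta$ in (4.2) is what permits a long enough step.

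## 5. Concluding remarks

The main theorem of [13] follows from two observations. The two query points are joined by a random half circle whose tangent is isotropic in $n-1$ dimensions, and this gives the dimension dependence. A shortened residual step is feasible, and this gives descent in one fixed residual for all stepsizes up to $\gamma_0$. We have not determined whether the logarithm in Remark 3.5(ii) can be removed when $f$ is unbounded on $\mathcal X$.
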